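\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Rtensor}{\R^{n_1\times\cdots\times n_K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Duality for Structured Low-Rank Tensor Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naram, Sinha and Kumar recast low-rank tensor completion under linear
constraints as a minimax problem, whose solution factorizes the learned tensor.
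We give a short, self-contained proof of their theorem. It consists of one
completion of squares and an induction on the number of constraints, and it
invokes no duality, separation or multiplier theorem. The proof also shows that
all the optima are attained. It applies to both inequality and equality
constraints.
\end{abstract}

\section{Introduction}

Tensors that arise from images and videos are often observed only in part,
while being close to low rank and obeying known constraints such as
nonnegativity. Naram, Sinha and Kumar \cite{NSK} recover such a tensor as a sum
$\W=\W^{(1)}+\cdots+\W^{(K)}$ by solving
\begin{equation}\label{eqn:nuclear}
\begin{aligned}
\min_{\W^{(1)},\ldots,\W^{(K)}\in\Rtensor}\quad
 & C\|\W_\Omega-\Y_\Omega\|^2
   +\sum_{k=1}^K\frac{1}{2\lambda_k}\big\|W^{(k)}_k\big\|_*^2\\
\text{subject to}\quad & A(\W)\ge 0 .
\end{aligned}
\end{equation}
Here $\Y_\Omega$ holds the entries observed on an index set $\Omega$, the
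parameters $C,\lambda_1,\ldots,\lambda_K$ are positive, and
$A:\Rtensor\to\R^n$ is an arbitrary linear map. Their main theorem
\cite[Section 4]{NSK}, whose scaling of the $\lambda_k$ we adopt, converts a
variational form of \eqref{eqn:nuclear} into a minimax problem and expresses
the optimal tensor through the minimax variables.

This note contributes the following.
\begin{itemize}
\item We prove the theorem from a single identity. Read as a function of the
dual variables, the identity shows that the factorized tensor is feasible. Read
as a function of the primal variables, it shows that this tensor is optimal.
\item The proof includes the steps that earlier derivations leave to general
duality theory: the optima exist, their values agree, and every minimax
solution yields a primal solution.
\item We state two conditions that the printed theorem leaves out, a sign
condition and a range condition, and show by examples that both are necessary.
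\end{itemize}

\section{Notation}

Our conventions are those of \cite{NSK}. For a tensor $\W$, the matrix $W_k$ is
its mode-$k$ unfolding, and $\W\times_k U$ is the tensor whose mode-$k$
unfolding is $UW_k$. The inner product $\ip{\cdot}{\cdot}$ and the norm
$\|\cdot\|$ are the entrywise Euclidean ones, so unfolding preserves them. The
nuclear norm is $\|\cdot\|_*$, the adjoint of $A$ is $A^*$, and
$\R_+=[0,\infty)$. The tensor $\W_\Omega$ agrees with $\W$ on $\Omega$ and is
zero elsewhere, and $\CC$ is the subspace $\{\Z:\Z=\Z_\Omega\}$.

Let $P^d$ be the compact set of $d\times d$ positive semidefinite matrices of
trace one, and let $P=P^{n_1}\times\cdots\times P^{n_K}$. For $S\in P^d$ we
write $S^\dagger$ for the pseudo-inverse and put
\[
\|X\|_S^2=\ip{X}{SX}=\|S^{1/2}X\|^2 .
\]
This quantity vanishes exactly when $SX=0$.

\section{Related Work}

Jawanpuria and Mishra \cite{JM} obtained the minimax formulation for structured
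matrices, and Nimishakavi, Jawanpuria and Mishra \cite{NJM} obtained it for
tensors without constraints. Nonnegative tensors are treated in \cite{SNK}, and
general linear constraints in \cite{NSK}. All four proofs duplicate the primal
variables, attach multipliers to the new equations, minimize the Lagrangian in
each block, and substitute back. This computes the dual function. To conclude,
one still needs a strong duality theorem with attainment, such as Dorn's theorem
for quadratic programs \cite{Dorn}, which in turn rests on linear programming
duality. The argument below replaces both the computation and the appeal to
strong duality.

Its ingredients are classical. Writing a primal--dual gap as a square goes back
to Prager and Synge \cite{PS}, and versions with complementarity terms are used
for obstacle problems \cite{RV}. Lawson and Hanson \cite[Chapter 23]{LH} solve
least-distance problems by first solving a nonnegative least-squares problem,
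and we too start from the dual side. The existence of a dual maximizer is a
case of the Frank--Wolfe theorem \cite{FW}. We prove it directly by the
reduction step of Carath\'eodory's theorem, which is also the usual tool for
showing that finitely generated cones are closed (see \cite{Kager} and the
references there). Only the arrangement of these ideas into a short proof is
claimed here.

\section{Dual Framework}

Let $\Theta=(\Theta_1,\ldots,\Theta_K)\in P$. We call a tuple
$\bW=(\W^{(1)},\ldots,\W^{(K)})$ \emph{admissible} for $\Theta$ if
$\range(W^{(k)}_k)\subseteq\range(\Theta_k)$ for every $k$, that is, if
\begin{equation}\label{eqn:admissible}
W^{(k)}_k=\lambda_k\Theta_kX^{(k)}
\quad\text{for some matrices }X^{(1)},\ldots,X^{(K)} .
\end{equation}
We call it \emph{feasible} if, in addition, its sum $\W$ satisfies
$A(\W)\ge0$. Writing $\M=\Z+A^*(s)$, define
\begin{align*}
F_\Theta(\bW)&=C\|\W_\Omega-\Y_\Omega\|^2
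 +\sum_{k=1}^K\frac{1}{2\lambda_k}\ip{\Theta_k^\dagger W^{(k)}_k}{W^{(k)}_k},\\
D_\Theta(\Z,s)&=\ip{\Z}{\Y_\Omega}-\frac{1}{4C}\|\Z\|^2
 -\sum_{k=1}^K\frac{\lambda_k}{2}\|M_k\|_{\Theta_k}^2 .
\end{align*}
The theorem of \cite{NSK} compares the primal problem
\begin{equation}\label{eqn:primal}
\min_{\Theta\in P}\ \min_{\bW\text{ feasible for }\Theta}\ F_\Theta(\bW)
\end{equation}
with the minimax problem
\begin{equation}\label{eqn:minimax}
\min_{\Theta\in P}\ \max_{\Z\in\CC,\ s\in\R^n_+}\ D_\Theta(\Z,s).
\end{equation}
A solution of either problem consists of an outer minimizer together with an
inner optimizer at that point. The two objectives are linked by the following
identity, in which neither $A(\W)$ nor $s$ needs to be nonnegative.

\begin{lemma}\label{lemma:gap}
If $\bW$ is as in \eqref{eqn:admissible}, $\Z\in\CC$ and $s\in\R^n$, then
\begin{equation}\label{eqn:gap}
F_\Theta(\bW)-D_\Theta(\Z,s)
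=\frac{1}{4C}\big\|\Z-2C(\Y_\Omega-\W_\Omega)\big\|^2
+\sum_{k=1}^K\frac{\lambda_k}{2}\big\|M_k-X^{(k)}\big\|_{\Theta_k}^2
+\ip{s}{A(\W)} .
\end{equation}
\end{lemma}

\begin{theorem}[Naram, Sinha and Kumar]\label{thm:main}
For each $\Theta\in P$, the inner optima in \eqref{eqn:primal} and
\eqref{eqn:minimax} are attained and equal. The inner minimizer is unique, and
any inner maximizer $(\bar\Z,\bar s)$ determines it by
\begin{equation}\label{eqn:recover}
\bar\W^{(k)}=\lambda_k\big(\bar\Z+A^*(\bar s)\big)\times_k\Theta_k,
\qquad k=1,\ldots,K.
\end{equation}
Moreover, both problems have solutions, with the same optimal value and the
same optimal $\Theta$. The optimal tensors of \eqref{eqn:primal} are exactly
the tensors
\[
\bar\W=\sum_{k=1}^K\lambda_k\big(\bar\Z+A^*(\bar s)\big)\times_k\bar\Theta_k
\]
for which $(\bar\Theta,\bar\Z,\bar s)$ solves \eqref{eqn:minimax}.
\end{theorem}

Both statements are proved in Appendix \ref{sec:proof}. The $\Theta_k$ may be
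singular, and the constraints need not be independent or strictly feasible.

\begin{remark}\label{remark:conditions}
The statement in \cite{NSK} prints $s\in\R^n$, and its primal problem does not
display the range condition. The form given above is evidently the intended
one: the range condition appears in the formula from which \cite{NSK} derives
that problem, and the sign condition appears in its nonnegative application.
Section \ref{sec:examples} shows that the theorem is false without either
condition. Section \ref{sec:equality} shows that the minimax problem with
$s\in\R^n$ corresponds to the constraint $A(\W)=0$.
\end{remark}

\begin{remark}
Minimizing over $\Theta$ first turns \eqref{eqn:primal} into
\eqref{eqn:nuclear}, by a formula of Argyriou, Evgeniou and Pontil \cite{AEP}.
The proof of Theorem \ref{thm:main} does not use this formula. For
completeness, we verify it in Appendix \ref{sec:nuclear}.
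\end{remark}

\section{Applications}

\subsection{Nonnegative Constraints}

Let $A$ list the entries of its argument. Then $\mathcal S=A^*(s)$ ranges over
the nonnegative tensors, and Theorem \ref{thm:main} gives the factorization
$\bar\W=\sum_k\lambda_k(\bar\Z+\bar{\mathcal S})\times_k\bar\Theta_k$ of
\cite{SNK}.

\subsection{Equality Constraints}\label{sec:equality}

A constraint $A(\W)=0$, such as the requirement that $\W$ be Hankel, is the
inequality constraint for the map $(A,-A)$. The adjoint of this map sends
$(s',s'')\in\R^n_+\times\R^n_+$ to $A^*(s'-s'')$, and $s=s'-s''$ ranges over
all of $\R^n$. Hence Theorem \ref{thm:main} also holds with $A(\W)=0$ in
\eqref{eqn:primal} and $s\in\R^n$ in \eqref{eqn:minimax}.

\section{Toy Examples}\label{sec:examples}

To justify Remark \ref{remark:conditions}, take $K=1$, $C=1$ and
$\lambda_1=1/2$, with every entry observed. Tensors are then vectors, and
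\[
F_\Theta(w)=\|w-y\|^2+\ip{\Theta^\dagger w}{w},\qquad
D_\Theta(z,s)=\ip{z}{y}-\tfrac14\|z\|^2-\tfrac14\|z+A^*(s)\|_\Theta^2 .
\]

\emph{The sign condition.} Let $n_1=n=1$, $A(w)=w$ and $y=1$, so that
$\Theta=1$. The primal value is $\min_{w\ge0}\{(w-1)^2+w^2\}=1/2$. If negative
$s$ were allowed, the minimax value would be at least $D_\Theta(2,-2)=1$.

\emph{The range condition.} Let $n_1=2$, $A=0$ and $y=e_1$. We have
$D_\Theta(e_1,0)\ge1/2$ for every $\Theta\in P^2$. Without the range condition,
$\Theta=e_2e_2^T$ and $w=e_1$ would give the primal value $0$.

\appendix

\section{Proof of the Dual Formulation (Lemma \ref{lemma:gap} and Theorem
\ref{thm:main})}\label{sec:proof}

\begin{proof}[Proof of Lemma \ref{lemma:gap}]
Since $\Theta_k\Theta_k^\dagger\Theta_k=\Theta_k$, the $k$-th penalty in
$F_\Theta$ equals $\frac{\lambda_k}{2}\|X^{(k)}\|_{\Theta_k}^2$. Expanding the
squares on the right of \eqref{eqn:gap} therefore gives
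$F_\Theta(\bW)-D_\Theta(\Z,s)$ plus
\[
\ip{\Z}{\W_\Omega}-\sum_{k=1}^K\ip{M_k}{W^{(k)}_k}+\ip{s}{A(\W)}
=\ip{\Z-\M+A^*(s)}{\W}=0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\Theta\in P$.

\medskip\noindent\emph{Step 1: $D_\Theta$ has a maximizer on
$\CC\times\R^n_+$.}
We use induction on $n$. Write $D_\Theta=\ip{\Z}{\Y_\Omega}-Q(\Z,s)$, where the
quadratic form $Q$ is a sum of squares. If $Q$ is positive definite on
$\CC\times\R^n$, as it is for $n=0$, then $D_\Theta$ tends to $-\infty$ at
infinity and has a maximizer. Otherwise all the squares vanish at some nonzero
point, necessarily of the form $(0,d)$, so $D_\Theta(\Z,s+td)$ does not depend
on $t$. Any $s\ge0$ can be moved along $d$ or $-d$ until a coordinate first
reaches zero. Thus every value of $D_\Theta$ on $\CC\times\R^n_+$ is taken on
one of the $n$ faces $s_i=0$. Setting $s_i=0$ amounts to deleting the $i$-th
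component of $A$, so each face has a maximizer by induction. Take the best of
these.

\medskip\noindent\emph{Step 2: vary the dual variables in \eqref{eqn:gap}.}
Let $(\bar\Z,\bar s)$ be any maximizer, put $\bar\M=\bar\Z+A^*(\bar s)$, and
define $\bar\bW$ by \eqref{eqn:recover}. This tuple is admissible, with
$X^{(k)}=\bar M_k$. With $\bW=\bar\bW$ held fixed, the left side of
\eqref{eqn:gap} is minimized over $\CC\times\R^n_+$ at $(\bar\Z,\bar s)$, and
hence so is the right side. The middle sum is a quadratic form in $\M-\bar\M$,
so its value and gradient vanish at that point. Differentiating the other two
terms, in $\Z\in\CC$ and in each $s_i\ge0$, gives
\[
\bar\Z=2C(\Y_\Omega-\bar\W_\Omega),\qquad
A(\bar\W)_i\ge0,\quad\text{with equality if }\bar s_i>0 .
\]
So $\bar\bW$ is feasible and all three terms on the right of \eqref{eqn:gap}
vanish. That is, $F_\Theta(\bar\bW)=D_\Theta(\bar\Z,\bar s)$.

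\medskip\noindent\emph{Step 3: vary the primal variables in \eqref{eqn:gap}.}
Now hold $(\Z,s)=(\bar\Z,\bar s)$ fixed. For every feasible $\bW$ the three
terms are nonnegative, so
\[
F_\Theta(\bW)\ge D_\Theta(\bar\Z,\bar s)=F_\Theta(\bar\bW).
\]
Equality forces $\Theta_kX^{(k)}=\Theta_k\bar M_k$ for every $k$, which means
$\bW=\bar\bW$. This proves the assertions for fixed $\Theta$.

\medskip
Problems \eqref{eqn:primal} and \eqref{eqn:minimax} thus minimize the same
function $\Theta\mapsto\max_{\Z,s}D_\Theta(\Z,s)$. As a supremum of affine
functions it is lower semicontinuous, so it attains its minimum on the compact
set $P$. Summing \eqref{eqn:recover} over $k$ at each minimizer $\bar\Theta$
gives the last assertion.
\end{proof}

\section{Proof of the Nuclear Norm Formula}\label{sec:nuclear}

The formula of \cite{AEP} says that, for a matrix $W$ with $d$ rows,
$\|W\|_*^2$ is the least value of $\ip{S^\dagger W}{W}$ over all $S\in P^d$
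with $\range(W)\subseteq\range(S)$.

\begin{proof}
The case $W=0$ is clear. Otherwise, take a compact singular value decomposition
$W=U\Sigma V^T$ and put $G=UV^T$, so that $\|G\|_S^2=\tr(SUU^T)\le1$. If
$W=SX$, the Cauchy--Schwarz inequality gives
\[
\|W\|_*^2=\ip{G}{SX}^2\le\|X\|_S^2=\ip{S^\dagger W}{W}.
\]
Equality holds for $S=U\Sigma U^T/\tr\Sigma$.
\end{proof}

\end{document}
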